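\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,empheq,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{On the Limits of Computation for Passive Set-Valued Lur'e Systems with Non-Symmetric Feedthrough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study passive Lur'e systems whose feedthrough matrix is non-symmetric and whose feedback is the normal cone to a curved convex set. For every polynomial differential equation with rational coefficients, we build a passive linear second-order cone complementarity system that runs through any forward complete solution in finite time, in the ratios of its states and up to a change of time. Consequently, such systems can have Zeno solutions. For suitable fixed systems with rational data, no algorithm decides from the initial state whether the equilibrium is reached in finite time, or whether the limit is exactly a prescribed equilibrium. We also show that the order $1/2$ of the implicit Euler scheme cannot be improved for passive systems with three states, whatever the step sizes. For each $p>1/2$, there is a linear semidefinite complementarity system with a trajectory on which $N$ steps always leave an error of at least $cN^{-p}$. With a general convex set, the error can be at least $cN^{-1/2}(\ln N)^{-6}$ for all large $N$.
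\end{abstract}

\section{Introduction}\label{intro}
Circuits with ideal devices, mechanical systems with friction and many optimization dynamics consist of a smooth plant and a monotone relation in the feedback loop (see, e.g., \cite{AB,AHL,BT,CS}). They are described by the set-valued Lur'e system
\begin{subequations}\label{sys}
\begin{empheq}[left={(\cL)}\empheqlbrace]{align}
&\dot x(t)=-f(x(t))+B\lambda(t),\quad\text{a.e. } t\ge 0,\\
&y(t)=Cx(t)+D\lambda(t),\\
&\lambda(t)\in-\cF(y(t)),\\
&x(0)=x_0,
\end{empheq}
\end{subequations}
where $\cF$ is maximal monotone and $D$ is the feedthrough matrix. In this paper the spaces are finite dimensional, $f$ is affine and $\cF=N_\Omega$ is the normal cone to a closed convex set. Eliminating $\lambda$ and $y$ gives
\begin{equation}\label{incl}
\dot x\in-\cH(x),\qquad \cH:=f+B(\cF^{-1}+D)^{-1}C,
\end{equation}
and passivity makes $\cH$ monotone in a suitable inner product. Khanh and Le \cite{KL} used this fact to compute an equilibrium when $D\neq0$. Their motivation was the asymptotic analysis of $(\cL)$, and they noted that their method also performs the steps of the implicit scheme
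\begin{equation}\label{euler}
\frac{x_{k+1}-x_k}{h_k}\in-\cH(x_{k+1}).
\end{equation}
Knowing one equilibrium leaves several questions about a given trajectory unanswered. Does it switch finitely often on bounded intervals? Does it arrive in finite time? Which equilibrium does it select? How accurately does (\ref{euler}) follow it? Since the flow is non-expansive, one may hope that passivity and simple algebraic data make these questions tractable. We show that they do not, once $D$ is allowed to be non-symmetric and $\Omega$ is curved.

Infinitely many switchings in finite time, called Zeno behavior \cite{Zhang}, have been excluded for several classes of piecewise analytic and complementarity systems \cite{HP,Shen,SP,Sussmann}. General hybrid systems can use Zeno behavior to finish an infinite computation \cite{AM}, and polynomial differential equations simulate Turing machines on an infinite time interval \cite{GCB}. Those simulations are not subject to any passivity constraint. We prove that every forward complete solution of a polynomial equation can be compressed into the finite transient of a passive linear second-order cone complementarity system (Theorem \ref{univ}). This yields Zeno solutions, with an explicit example in $\R^5$. It also shows that the first three questions above are undecidable for suitable fixed systems with rational data (Theorem \ref{undec}). The undecidability concerns exact answers and does not prevent approximation.

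For approximation, the Crandall--Liggett estimate \cite{CL} shows that $N$ equal steps of (\ref{euler}) give an error $O(N^{-1/2})$. The order improves to $1$ for subdifferentials \cite{Rulla}, for angle-bounded operators \cite{NSV} and, with a semi-implicit scheme, for Lipschitz perturbations of normal cones \cite{BS}. The exponent $1/2$ is easily attained by a planar rotation whose frequency is tuned to $N$. However, each fixed rotation is integrated with order $1$, so this says nothing about the rate for a given finite dimensional system. We prove that no order above $1/2$ holds in general for a fixed passive linear semidefinite complementarity system with three states and a fixed trajectory, even with the best choice of the steps (Theorem \ref{order}). To our knowledge, this was not known even for arbitrary maximal monotone operators in finite dimension. The proof relies on a realization of monotone sets by Lur'e systems (Theorem \ref{real}), which builds on the representations of Krauss \cite{Krauss} and Fitzpatrick \cite{Fitz} and on conic lifting techniques \cite{GPT,JN,Lasserre}.

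The remaining sections are arranged as follows. Section \ref{sec2} fixes the notation and collects standard facts. The two realization theorems are proved in Section \ref{sec3}. We apply them to Zeno behavior and the selection of equilibria in Section \ref{sec4}, and to the implicit scheme in Section \ref{sec5}. Section \ref{sec6} gives an example solved in closed form, and Section \ref{sec7} concludes.

\section{Notation and preliminaries}\label{sec2}
All spaces are Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $e_i$ for the coordinate vectors, $s_+:=\max\{s,0\}$, and $\mathbb S^q_+$ for the cone of symmetric positive semidefinite matrices of order $q$, with the trace inner product. The normal cone to a closed convex set $\Omega$ is
$$
N_\Omega(y):=\{u:\langle u,y'-y\rangle\le0\ \text{ for all } y'\in\Omega\}\quad\text{if }y\in\Omega,
$$
and is empty otherwise. A set $\Gamma\subset\R^n\times\R^n$ is monotone if $\langle x-\tilde x,w-\tilde w\rangle\ge0$ for all $(x,w),(\tilde x,\tilde w)\in\Gamma$. An operator is (maximal) monotone if its graph is a (maximal) monotone set. We often use the equivalence
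\begin{equation}\label{equiv}
-\lambda\in(N_\Omega^{-1}+D)^{-1}(\bar y)\iff\lambda\in-N_\Omega(\bar y+D\lambda).
\end{equation}

\begin{definition}
The system $(\cL)$ is called passive if, for all $x,\tilde x$ and $u$,
\begin{equation}\label{pass}
\langle f(x)-f(\tilde x),x-\tilde x\rangle+\langle(B-C^T)u,x-\tilde x\rangle+\langle Du,u\rangle\ge0.
\end{equation}
It is called lossless if $f$ is constant, $B=C^T$ and $D=-D^T$.
\end{definition}
Inequality (\ref{pass}) is the $P$-passivity of \cite{KL} with $P=I$. A lossless system satisfies it with equality, so all the dissipation takes place in the feedback.

\begin{proposition}\label{wp}
Let $(\cL)$ be passive. Then $\cH$ is monotone. It is maximal monotone in each of the following cases:
\begin{itemize}
\item[(a)] $\cH$ is single-valued and continuous on $\R^n$;
\item[(b)] $(\cL)$ is lossless and ${\rm rge}(C)$ meets the interior of ${\rm rge}(\cF^{-1}+D)$.
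\end{itemize}
In these cases (\ref{incl}) has a unique Lipschitz solution for every $x_0\in{\rm dom}(\cH)$.
\end{proposition}
\begin{proof}
If $u\in\cF(Cx-Du)$ and $\tilde u\in\cF(C\tilde x-D\tilde u)$, then $\langle u-\tilde u,C(x-\tilde x)-D(u-\tilde u)\rangle\ge0$. Adding (\ref{pass}), written for $u-\tilde u$, gives the monotonicity of $\cH$. Case (a) is \cite[Example 12.7]{RW}. Case (b) is the composition rule \cite[Theorem 12.43]{RW}, applied to the maximal monotone operator $(\cF^{-1}+D)^{-1}$. The last assertion is \cite[Theorem 3.1]{Brezis}.
\end{proof}

A \emph{paraboloid} is a set $\Pi=\{(s,c)\in\R\times\R^k:2s\ge\|c\|^2\}$. Its normal cone is given by
\begin{equation}\label{parab}
(\mu,q)\in-N_\Pi(s,c)\iff q=-\mu c\ \text{ and }\ 0\le\mu\perp s-\tfrac12\|c\|^2\ge0.
\end{equation}

\begin{remark}
i) Let $\mathcal K:=\{(\alpha,s,c):\alpha,s\ge0,\ 2\alpha s\ge\|c\|^2\}$ be the rotated second-order cone, which is self-dual. Relation (\ref{parab}) holds if and only if $\mathcal K\ni(\mu_0,\mu,q)\perp(1,s,c)\in\mathcal K$ for some $\mu_0$. Hence, if $\Omega$ is a product of paraboloids and half-lines, $(\cL)$ is a linear second-order cone complementarity system with constant inputs.\\
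ii) If $\Omega$ is a translate of $\mathbb S^q_+\times\{0\}$, we call $(\cL)$ a linear semidefinite complementarity system. The factor $\{0\}$ represents linear equality constraints.
\end{remark}

Finally, every symmetric positive semidefinite matrix $S\in\Q^{d\times d}$ can be written as
\begin{equation}\label{squares}
S=\sum_{j=1}^{4d}b_jb_j^T,\qquad b_j\in\Q^d.
\end{equation}
Indeed, symmetric Gaussian elimination writes $S$ as a combination of $d$ such terms with non-negative rational coefficients, and each coefficient is a sum of four rational squares.

\section{Main results}\label{sec3}
Our aim in this section is to construct Lur'e systems with prescribed trajectories. All of them satisfy the following standard conditions, and their operators $\cH$ are maximal monotone.

\medskip
\noindent\textbf{Assumption 1:} The mapping $f$ is affine and $(\cL)$ is passive.

\medskip
\noindent\textbf{Assumption 2:} $\cF=N_\Omega$ for a nonempty closed convex set $\Omega$.

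\medskip
\noindent\textbf{Assumption 3:} ${\rm rge}(C)$ meets the interior of ${\rm rge}(\cF^{-1}+D)$.

\begin{definition}
A continuous mapping $G:\R^n\to\R^n$ is called realizable if $G=C^T(N_\Omega^{-1}+D)^{-1}C$, where $C$ and $D=-D^T$ are rational matrices, $\Omega$ is a product of paraboloids, and $(N_\Omega^{-1}+D)^{-1}$ is single-valued with full domain.
\end{definition}
If the mappings $G_j$ are realizable and the matrices $E_j$ are rational, then the finite sum
\begin{equation}\label{calc}
x\mapsto\sum_jE_j^TG_j(E_jx)
\end{equation}
is realizable. To see this, stack the matrices $C_jE_j$, take the block diagonal matrix with blocks $D_j$, and take the product of the sets $\Omega_j$. The next lemma shows that a skew-symmetric feedthrough can invert a quadratic mapping which need not be a gradient.

\begin{lemma}\label{quad}
Let the components of $Q:\R^k\to\R^k$ be quadratic forms with rational coefficients. Suppose that $S_i:=\frac12(Q'(e_i)+Q'(e_i)^T)$ is positive definite for $i=1,\dots,k$. Then, for every $\xi\in\R^k$, the problem
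\begin{equation}\label{ncp}
0\le\mu\perp Q(\mu)-\xi\ge0
\end{equation}
has a unique solution $\mu(\xi)$, and the mapping $\mu(\cdot)$ is realizable. Moreover, $\mu(r^2\xi)=r\mu(\xi)$ for $r\ge0$. If $\xi\le0$, then $\mu(\xi)=0$; otherwise $\langle\mu(\xi),\xi\rangle>0$.
\end{lemma}
\begin{proof}
Write $Q_i(\mu)=\frac12\sum_{j,l}\beta_{ijl}\mu_j\mu_l$ with $\beta_{ijl}=\beta_{ilj}$. Then $(S_l)_{ij}=\frac12(\beta_{ijl}+\beta_{jil})$ and $\langle S_i\mu,\mu\rangle=\sum_{j,l}\beta_{jil}\mu_j\mu_l$. Therefore
\begin{equation}\label{ident}
Q_i(\mu)=\Big(\sum_l\mu_lS_l\mu\Big)_i-\frac12\langle S_i\mu,\mu\rangle .
\end{equation}
For $\mu,\tilde\mu\ge0$ we have $\sum_i(\mu_i+\tilde\mu_i)\ge\|\mu-\tilde\mu\|$. Since $Q(\mu)-Q(\tilde\mu)=Q'(\frac{\mu+\tilde\mu}2)(\mu-\tilde\mu)$, there is $\alpha>0$ such that
\begin{equation}\label{cubic}
\langle Q(\mu)-Q(\tilde\mu),\mu-\tilde\mu\rangle=\sum_i\frac{\mu_i+\tilde\mu_i}{2}\langle S_i(\mu-\tilde\mu),\mu-\tilde\mu\rangle\ge\alpha\|\mu-\tilde\mu\|^3\quad(\mu,\tilde\mu\ge0).
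\end{equation}

By (\ref{squares}), $S_i=R_i^TR_i$ with $R_i\in\Q^{4k\times k}$. Let $\Omega$ be the product of $k$ paraboloids in $\R\times\R^{4k}$. For $\lambda=(\mu_i,q_i)_{i=1}^k$, put
$$
C\xi:=(-\xi_i,0)_{i=1}^k,\qquad D\lambda:=\Big(-\Big(\sum_jR_j^Tq_j\Big)_i,\ R_i\mu\Big)_{i=1}^k .
$$
Then $\langle D\lambda,\lambda\rangle=0$, so $D$ is skew-symmetric. Fix $\bar y=(\bar s_i,\bar c_i)_{i=1}^k$. By (\ref{parab}) and (\ref{ident}), the inclusion $\lambda\in-N_\Omega(\bar y+D\lambda)$ is equivalent to
\begin{equation}\label{ncp2}
q_i=-\mu_i(\bar c_i+R_i\mu),\qquad 0\le\mu_i\perp Q_i(\mu)+(W\mu)_i+\bar s_i-\tfrac12\|\bar c_i\|^2\ge0,\qquad i=1,\dots,k,
\end{equation}
where $W_{ij}:=(R_j^T\bar c_j)_i-(R_i^T\bar c_i)_j$. The matrix $W$ is skew-symmetric, so $Q+W$ also satisfies (\ref{cubic}). Thus the complementarity problem in (\ref{ncp2}) is a variational inequality on $\R^k_+$ with a continuous, coercive and strictly monotone mapping. It has exactly one solution \cite[Chapter I]{KS}. By (\ref{equiv}), $(N_\Omega^{-1}+D)^{-1}$ is single-valued with full domain.

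For $\bar y=C\xi$, the complementarity problem in (\ref{ncp2}) is (\ref{ncp}), and $C^T(-\lambda)=\mu(\xi)$. From (\ref{ncp}) and (\ref{cubic}) we get $\alpha\|\mu(\xi)-\mu(\tilde\xi)\|^2\le\|\xi-\tilde\xi\|$, so $\mu(\cdot)$ is continuous and hence realizable. The homogeneity follows from uniqueness. Lastly, $\mu=0$ solves (\ref{ncp}) exactly when $\xi\le0$, and $\langle\mu(\xi),\xi\rangle=\langle\mu(\xi),Q(\mu(\xi))\rangle\ge\alpha\|\mu(\xi)\|^3$.
\end{proof}

We use Lemma \ref{quad} only once, to obtain an element that squares a signal in the same way at every scale.

\begin{lemma}\label{gadget}
There is a realizable mapping $G_0:\R^3\to\R^3$ such that $G_0(r^2\xi)=rG_0(\xi)$ for $r\ge0$, $\langle G_0(\xi),\xi\rangle>0$ for $\xi\ne0$, and
\begin{equation}\label{G0}
G_0(1,\alpha,\beta)=(1,\alpha,\beta+\alpha^2)\qquad\text{whenever }|\alpha|,|\beta|\le\tfrac18 .
\end{equation}
\end{lemma}
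\begin{proof}
Let $Q_0(w):=(w_1^2,\ w_1w_2,\ w_1w_3-w_2^2)$. Denote the symmetric part of $Q_0'(w)$ by $S(w)$, and define $V$ as follows:
$$
S(w)=\begin{pmatrix}2w_1&w_2/2&w_3/2\\ w_2/2&w_1&-w_2\\ w_3/2&-w_2&w_1\end{pmatrix},\qquad
V:=\begin{pmatrix}2&2&2\\1&-1&0\\1&1&-1\end{pmatrix}.
$$
We have $\det V=8$, and each $S(Ve_i)$ is strictly diagonally dominant with positive diagonal. Hence Lemma \ref{quad} applies to $Q(\mu):=V^TQ_0(V\mu)$. Put
$$
G_0(\xi):=V\mu(V^T\xi)-V\mu(-V^T\xi).
$$
This mapping has the form (\ref{calc}), and its first two properties follow from Lemma \ref{quad}.

Let $\xi=(1,\alpha,\beta)$ and $w=(1,\alpha,\beta+\alpha^2)$ with $|\alpha|,|\beta|\le\frac18$. Then $Q_0(w)=\xi$ and
$$
V^{-1}w=\Big(\frac18+\frac{w_3}4+\frac{w_2}2,\ \ \frac18+\frac{w_3}4-\frac{w_2}2,\ \ \frac14-\frac{w_3}2\Big)\ge0 .
$$
Since $Q(V^{-1}w)=V^T\xi$, we obtain $\mu(V^T\xi)=V^{-1}w$. Also $V^T\xi\ge0$, so $\mu(-V^T\xi)=0$. This proves (\ref{G0}).
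\end{proof}

\begin{proposition}\label{sum}
Let the components of $g:\R^d\to\R^d$ be quadratic forms with rational coefficients. There exist an integer $\ell\ge4$, a rational $\varepsilon>0$, a constant $c>0$ and a realizable mapping $G$ on $\R^d\times\R$ such that $\langle G(x),x\rangle\ge c\|x\|^{3/2}$ for all $x$, and
\begin{equation}\label{G}
G\big(r^2(\eta,1)\big)=r\big(\ell\eta-g(\eta),\ \ell\big)\qquad\text{whenever }r\ge0,\ \|\eta\|_\infty\le\varepsilon .
\end{equation}
\end{proposition}
\begin{proof}
By polarization, $-g(\eta)=\sum_{j=1}^J\langle a_j,\eta\rangle^2b_j$ for some $a_j,b_j\in\Q^d$. Let $M:=\sum_{j=1}^J(a_ja_j^T+b_jb_j^T)$ and take an integer $\ell\ge\max\{J+4d,\|M\|\}$. By (\ref{squares}), $\ell I-M=\sum_{j=J+1}^\ell b_jb_j^T$ with rational vectors $b_j$, some of which may vanish. Put $a_j:=0$ for $j>J$. For $x=(x',x_{d+1})$, define
\begin{equation}\label{defG}
E_jx:=\big(x_{d+1},\langle a_j,x'\rangle,\langle b_j,x'\rangle\big),\qquad G(x):=\sum_{j=1}^\ell E_j^TG_0(E_jx).
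\end{equation}
Then $G$ is realizable and $G(r^2x)=rG(x)$ for $r\ge 0$. Choose $\varepsilon$ so that $\|\eta\|_\infty\le\varepsilon$ implies $|\langle a_j,\eta\rangle|,|\langle b_j,\eta\rangle|\le\frac18$ for all $j$. For such $\eta$, (\ref{G0}) gives
$$
G(\eta,1)=\Big(\sum_{j=1}^\ell(a_ja_j^T+b_jb_j^T)\eta+\sum_{j=1}^\ell\langle a_j,\eta\rangle^2b_j,\ \ell\Big)=(\ell\eta-g(\eta),\ell),
$$
which proves (\ref{G}). Since $\sum_jE_j^TE_j=\ell I$, we have $\langle G(x),x\rangle>0$ for $x\neq0$. Continuity and homogeneity give the constant $c$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{univ}
Let $\Psi:\R^m\to\R^m$ be a polynomial mapping with rational coefficients and let $\kappa\in\{0,1\}$. There is a system $(\cL)$ on some $\R^n$, satisfying Assumptions 1--3, in which $f=\kappa I$, the matrices $B=C^T$ and $D=-D^T$ are rational, $\Omega$ is a product of paraboloids and $\cH$ is continuous on $\R^n$. There are also $T\in(0,1)$ and a mapping $\iota:\R^m\to\R^n$, whose components are rational functions with rational coefficients, such that the following hold.
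\begin{itemize}
\item[(i)] Every trajectory of $(\cL)$ reaches the origin in finite time and stays there.
\item[(ii)] Let $\xi:[0,\infty)\to\R^m$ solve $\xi'=\Psi(\xi)$. The trajectory $x$ with $x(0)=\iota(\xi(0))$ reaches the origin at time $T$, and there is an increasing homeomorphism $s:[0,T)\to[0,\infty)$ such that
$$
x_{m+1}(t)>0,\qquad \frac{x_i(t)}{x_{m+1}(t)}=\xi_i(s(t))\qquad(0\le t<T,\ \ i=1,\dots,m).
$$
\end{itemize}
\end{theorem}
\begin{proof}
First we make the solutions bounded. Let $k\ge1$ be an integer with $k\ge\deg\Psi$. Put $\rho:=1/(1+\|\xi\|^2)$ and $\zeta:=\rho\xi$. The mapping $H(\zeta,\rho):=\rho^k\Psi(\zeta/\rho)$ is polynomial. Along a solution $\xi$ on $[0,\infty)$, introduce the new time $\sigma:=\int_0^s\rho^{-k}$. This is a homeomorphism of $[0,\infty)$ because $0<\rho\le1$. A direct computation gives
$$
\frac{d\zeta}{d\sigma}=\rho H-2\langle\zeta,H\rangle\zeta,\qquad\frac{d\rho}{d\sigma}=-2\langle\zeta,H\rangle\rho .
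$$
Thus $u:=(\zeta,\rho)$ stays in $[-1,1]^{m+1}$ and solves a polynomial equation of degree at most $k+2$.

Next we make the equation quadratic, in the classical way (see \cite{Kerner}). Let $Y\in\R^d$ list the monomials in $u$ of degree at most $k+2$, including the constant $1$, with $u_1,\dots,u_{m+1}$ in the first places. The derivative of each of them is a polynomial in $u$ of degree less than $2(k+2)$. Every monomial of such a degree is a product of two entries of $Y$. Hence
$$
\frac{dY}{d\sigma}=g(Y),\qquad\|Y(\sigma)\|_\infty\le1\quad(\sigma\ge0),
$$
where the components of $g$ are rational quadratic forms depending only on $\Psi$.

Take $\ell,\varepsilon,c,G$ from Proposition \ref{sum}. Let $n:=d+1$, and let $(\cL)$ have $f=\kappa I$, $B=C^T$ and the data $C,D,\Omega$ that realize $G$. Assumptions 1--3 hold and $\cH=\kappa I+G$. Every trajectory satisfies $\frac d{dt}\|x\|^2\le-2c\|x\|^{3/2}$, which proves (i).

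For (ii), let $\iota(\xi):=(\varepsilon Y,1)$, where $Y$ is regarded as a function of $\xi$. Let $r$ solve
$$
\dot r=-\tfrac12(\ell+\kappa r),\qquad r(0)=1 .
$$
It first vanishes at a time $T\le2/\ell<1$. This zero is simple, so $\sigma(t):=\varepsilon\int_0^t1/r$ is an increasing homeomorphism from $[0,T)$ onto $[0,\infty)$. Put $\eta(t):=\varepsilon Y(\sigma(t))$ and $x(t):=r(t)^2(\eta(t),1)$. Then $\|\eta\|_\infty\le\varepsilon$ and $\dot\eta=\varepsilon^2g(Y)/r=g(\eta)/r$. By (\ref{G}),
$$
\dot x=-r(\ell+\kappa r)(\eta,1)+r(g(\eta),0)=-\kappa x-G(x)\qquad\text{on }[0,T).
$$
Moreover, $x(t)\to0$ as $t\to T$. Extended by zero, $x$ is therefore the unique trajectory starting at $\iota(\xi(0))$. Finally, $x_{m+1}=\varepsilon r^2\rho>0$ and $x_i/x_{m+1}=\zeta_i/\rho=\xi_i$ on $[0,T)$.
\end{proof}

\begin{remark}
i) The solution $\xi$ may be periodic, chaotic or unbounded. Real coefficients of $\Psi$ can be treated as additional constant states.\\
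ii) There is no conflict with the non-expansiveness of the flow. Any expansion in the dynamics of $\xi$ is absorbed by the factor $r^2$, which tends to zero.
\end{remark}

The second main result lets us prescribe a part of the graph of $\cH$ without adding states. Its first assertion puts the ideas of \cite{Fitz,Krauss} in Lur'e form, and its second assertion uses moment matrices as in \cite{GPT,Lasserre}.

\begin{theorem}\label{real}
Let $\Gamma\subset\R^n\times\R^n$ be a compact monotone set whose projection on the first factor lies in no affine hyperplane.
\begin{itemize}
\item[(i)] There is a lossless system $(\cL)$ on $\R^n$, satisfying Assumptions 1--3, with $\Gamma\subset{\rm gph}(\cH)$.
\item[(ii)] Suppose that $\Gamma=\{(X(z),W(z)):z\in Z\}$, where $Z$ is a compact subset of a Euclidean space and $X,W$ are polynomial mappings. If $\langle X(z)-X(\tilde z),W(z)-W(\tilde z)\rangle$ coincides on $Z\times Z$ with a sum of squares of polynomials, then the system in (i) can be taken to be a linear semidefinite complementarity system.
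\end{itemize}
\end{theorem}
\begin{proof}
The hypotheses are invariant under $(x,w)\mapsto(x,w/2)$. It is therefore enough to obtain $2w\in\cH(x)$ for all $(x,w)\in\Gamma$. We first find a closed convex set $\Omega_0$ and affine mappings $\cA,a,b,c$ on some $\R^l$, where $a,b$ take values in $\R^n$ and $c$ in $\R$, with two properties:
\begin{itemize}
\item[(P1)] $\cA(0)\in{\rm int}\,\Omega_0$, and $\Theta:=\cA^{-1}(\Omega_0)$ is compact;
\item[(P2)] for every $(x,w)\in\Gamma$, the affine function
$$
\psi_{x,w}(u):=c(u)-\langle w,a(u)\rangle-\langle x,b(u)\rangle+\langle x,w\rangle
$$
is non-negative on $\Theta$ and vanishes at some $u\in\Theta$ with $a(u)=x$ and $b(u)=w$.
\end{itemize}

In case (i), let $\Theta$ be the convex hull of the compact set $\{(x,w,\langle x,w\rangle):(x,w)\in\Gamma\}$, and let $a,b,c$ be the three coordinate mappings. Identify the affine hull of $\Theta$ with $\R^l$ so that $0\in{\rm int}\,\Theta$. Take $\Omega_0=\Theta$ and $\cA=I$. At a generator $(\tilde x,\tilde w,\langle\tilde x,\tilde w\rangle)$, the function $\psi_{x,w}$ equals $\langle\tilde x-x,\tilde w-w\rangle$. This gives (P2).

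In case (ii), let the components of $m(z)$ form a basis of the restrictions to $Z$ of the polynomials of degree at most $\delta$. For $\delta$ large, the hypothesis gives positive semidefinite matrices $\Sigma(\tilde z)$ such that
$$
\langle X(z)-X(\tilde z),W(z)-W(\tilde z)\rangle=\langle m(z)m(z)^T,\Sigma(\tilde z)\rangle\qquad(z,\tilde z\in Z).
$$
For $\delta$ large there are also linear mappings $a,b,c$ sending $m(z)m(z)^T$ to $X(z)$, $W(z)$ and $\langle X(z),W(z)\rangle$, respectively. Let $\mathcal U$ be the affine hull of the matrices $m(z)m(z)^T$. Then
\begin{equation}\label{cert}
\psi_{X(\tilde z),W(\tilde z)}(U)=\langle U,\Sigma(\tilde z)\rangle\qquad(U\in\mathcal U),
\end{equation}
because both sides are affine in $U$ and agree at the generators. The components of $m$ are linearly independent, so some convex combination $U_0$ of the generators is positive definite. Identify $\mathcal U$ with $\R^l$, with origin $U_0$. Fix $R>\max_Z\|m\|^2$, put $\cA(U):={\rm diag}(U,R-{\rm tr}\,U)$, and let $\Omega_0$ be the semidefinite cone. Then (P1) holds, $\Theta$ contains the generators, and (P2) follows from (\ref{cert}).

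Now we define the system. Let $\cA_0,a_0,b_0$ be the linear parts of $\cA,a,b$, let $c_0:=\nabla c$, and put $\Omega_1:=\Omega_0-\cA(0)$. For $\lambda=(\Lambda,u,p)$, set
\begin{gather*}
Cx:=(0,\,-b_0^Tx,\,-x),\qquad D\lambda:=(\cA_0u,\ -\cA_0^T\Lambda-a_0^Tp,\ a_0u),\\
B:=C^T,\qquad f:\equiv b(0),\qquad\Omega:=\Omega_1\times\{-c_0\}\times\{-a(0)\}.
\end{gather*}
This system is lossless, and $-f+B\lambda=-b(u)-p$. The inclusion $\lambda\in-N_\Omega(Cx+D\lambda)$ reads
\begin{equation}\label{kkt}
\Lambda\in-N_{\Omega_1}(\cA_0u),\qquad c_0-a_0^Tp-b_0^Tx=\cA_0^T\Lambda,\qquad a(u)=x .
\end{equation}
Let $(x,w)\in\Gamma$ and take $u$ from (P2). It minimizes $\psi_{x,w}$ on $\Theta$, so $c_0-a_0^Tw-b_0^Tx\in-N_\Theta(u)$. Since $0\in{\rm int}\,\Omega_1$, we have $N_\Theta(u)=\cA_0^TN_{\Omega_1}(\cA_0u)$ by \cite[Theorem 23.9]{Rock}. Hence (\ref{kkt}) holds with $p=w$ and some $\Lambda$. Thus $2w=b(u)+p\in\cH(x)$.

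It remains to check Assumption 3. Put $\bar x:=a(0)$ and let $\bar y=(\bar y_1,\bar y_2,\bar y_3)$ be close to $C\bar x$. The inclusion $\lambda\in-N_\Omega(\bar y+D\lambda)$ is the optimality system of the problem
$$
\min\ \langle c_0+\bar y_2,u\rangle\quad\text{subject to}\quad\bar y_1+\cA_0u\in\Omega_1,\quad a_0u=-\bar x-\bar y_3 .
$$
The mapping $a_0$ is onto, because $a(\Theta)$ contains the projection of $\Gamma$. As $\bar y_1$ and $\bar x+\bar y_3$ are small, there is a feasible $u$ with $\bar y_1+\cA_0u\in{\rm int}\,\Omega_1$. The feasible set is compact, since its recession cone is contained in that of $\Theta$. So a minimizer exists, and it has multipliers by \cite[Theorems 23.8, 23.9]{Rock}. By (\ref{equiv}), $C\bar x$ is an interior point of ${\rm rge}(\cF^{-1}+D)$.
\end{proof}

\section{Applications to Zeno behavior and the selection of equilibria}\label{sec4}
We apply Theorem \ref{univ} to an equation that searches for integer zeros of a polynomial. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is a polynomial $p(a,u)$ with integer coefficients such that no algorithm decides membership in
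$$
\mathcal S:=\{a\in\mathbb N:\ p(a,u)=0\text{ for some }u\in\mathbb Z^k\}.
$$
The next lemma adapts the method of Richardson \cite{Rich}, with the constant $\pi$ removed following the idea of Laczkovich \cite{Lacz}. We include the proof because we need one fixed equation with rational data.

\begin{lemma}\label{dioph}
There are a polynomial mapping $\Psi$ with integer coefficients and solutions $\xi^a:[0,\infty)\to\R^m$ of $\xi'=\Psi(\xi)$, with $\xi^a(0)\in\mathbb Z^m$ computable from $a\in\mathbb N$, having the following property. If $a\notin\mathcal S$, then $\xi_1^a\le0$ on $[0,\infty)$. If $a\in\mathcal S$, then $\xi_1^a$ takes both positive and negative values at arbitrarily large times.
\end{lemma}
\begin{proof}
For a large integer $c$, the polynomial $M:=c(1+a^2+\|u\|^2)^{\deg p}\ge1$ satisfies
$$
|p(a,u)-p(a,\tilde u)|\le M\|u-\tilde u\|_\infty\qquad\text{whenever }\|u-\tilde u\|_\infty\le1 .
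$$
Put $K:=2M(1+\|u\|^2)$. For $u_0\in\R$ and $u\in\R^k$, define
$$
F(a,u_0,u):=1-4(u_0-3)^2-4p(a,u)^2-K^2\Big(\sin^2u_0+\sum_{i=1}^k\sin^2(u_0u_i)\Big).
$$
We always have $F(a,0,0)<0$. If $u\in\mathbb Z^k$ and $p(a,u)=0$, then $F(a,\pi,u)>0$. Conversely, let $F(a,u_0,u)>0$. Then $|u_0-\pi|<\pi/2$, so $|u_0-\pi|\le\frac\pi2|\sin u_0|<2/K$. Hence
$$
{\rm dist}(u_i,\mathbb Z)\le\frac12|\sin(\pi u_i)|\le\frac{1+2|u_i|}{2K}\le\frac{1+\|u\|^2}{K}=\frac1{2M}.
$$
Since $|p(a,u)|<\frac12$, a nearest integer vector $\tilde u$ satisfies $|p(a,\tilde u)|<1$, and so $p(a,\tilde u)=0$. Thus $F(a,\cdot,\cdot)$ takes a positive value if and only if $a\in\mathcal S$.

Let $\omega_0,\dots,\omega_{k+1}$ be the square roots of distinct primes. They are linearly independent over $\Q$. Put
$$
\gamma_i(s):=\frac{\sin(\omega_is)}{\omega_i}\quad(0\le i\le k+1),\qquad\delta(s):=\frac1{\gamma_{k+1}(s)^2+e^{-s}},\qquad u_i(s):=\gamma_i(s)\delta(s)\quad(0\le i\le k).
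$$
By Kronecker's theorem, every point near $0\in\R^{k+2}$ is a limit point of $\gamma(s)$ as $s\to\infty$. Given $\bar u\in\R^{k+1}$, apply this to $(\epsilon^2\bar u,\epsilon)$ with a small $\epsilon>0$. It follows that $\bar u$ is a limit point of $(u_0(s),u(s))$. Therefore $\xi^a_1(s):=F(a,u_0(s),u(s))$ has the required signs.

Let the other components of $\xi^a$ be the constant $a$, the functions $\gamma_i$, $\gamma_i'$, $e^{-s}$, $\delta$, and the sines and cosines of $u_0$ and of $u_0u_i$ for $1\le i\le k$. We have $\gamma_i''=-\omega_i^2\gamma_i$ and $\delta'=-\delta^2(2\gamma_{k+1}\gamma_{k+1}'-e^{-s})$. By the chain rule, the derivative of each component is a fixed integer polynomial in the components. Since $\gamma_i(0)=0$ and $\gamma_i'(0)=\delta(0)=1$, all initial values are integers, and they are polynomials in $a$.
\end{proof}

A factor $\R_+$ of $\Omega$ gives a scalar complementarity pair $0\le\nu\perp y_\nu\ge0$, that is, an ideal diode. We call a trajectory \emph{Zeno} if there is a bounded increasing sequence of times at which the diode is alternately conducting ($\nu>0$) and blocking ($y_\nu>0$).

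\begin{theorem}\label{undec}
There are two systems $(\cL_0)$ and $(\cL_1)$ satisfying Assumptions 1--3, with rational matrices $f,B,C,D$, with $\Omega$ a product of paraboloids and one half-line, and with $\cH$ continuous on the whole space, such that the following hold.
\begin{itemize}
\item[(i)] In $(\cL_0)$, the operator $\cH$ is strongly monotone and the origin is the only equilibrium. Each of the following questions about the trajectory from a given rational initial state is undecidable: whether it is Zeno; whether it reaches the origin in finite time; whether it is at the origin at time $1$.
\item[(ii)] In $(\cL_1)$, the equilibria form a half-line issuing from the origin, and every trajectory converges to one of them. It is undecidable whether the trajectory from a given rational initial state converges to the origin.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem \ref{univ} with $\kappa=1$ to the mapping $\Psi$ of Lemma \ref{dioph}, and write the resulting system as $\dot x=-x-G(x)$. For $\theta\in\{0,1\}$, obtain $(\cL_\theta)$ by adding one state $z$ and one diode:
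\begin{equation}\label{detector}
\dot x=-x-G(x),\qquad\dot z=-(1-\theta)z+\nu,\qquad0\le\nu\perp y_\nu:=\theta z-x_1+\nu\ge0 .
\end{equation}
The feedthrough matrix becomes ${\rm diag}(D,1)$, and the range in Assumption 3 is still the whole space. We have $\nu=(x_1-\theta z)_+$, so $\cH$ is continuous. Written for increments $(x,z)$ and $\nu$, the left-hand side of (\ref{pass}) is
$$
\|x\|^2+(1-\theta)z^2+\nu\big(x_1+(1-\theta)z\big)+\nu^2\ \ge\ \tfrac12\big(\|x\|^2+(1-\theta)z^2\big).
$$
Thus both systems are passive. For $\theta=0$, the proof of Proposition \ref{wp} shows that $\cH$ is $\frac12$-strongly monotone, and $\cH(0)=0$. For $\theta=1$, the component $x$ vanishes after a finite time, and afterwards $\dot z=(-z)_+$. Hence the set of equilibria is $\{0\}\times\R_+$, and every trajectory converges to a point of it.

Consider the rational initial state $(\iota(\xi^a(0)),0)$, which is computable from $a$. By Theorem \ref{univ}, $x_1(t)$ has the sign of $\xi_1^a(s(t))$ for $t<T$, and $x(t)=0$ exactly when $t\ge T$. Recall that $T<1$.

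If $a\notin\mathcal S$, then $x_1\le0$ at all times. In both systems $\nu\equiv0$ and $z\equiv0$. The trajectory is not Zeno and stays at the origin from time $T$ on.

If $a\in\mathcal S$, then $x_1$ takes both signs in every interval $(T-\epsilon,T)$. In $(\cL_0)$ we have $\nu=(x_1)_+$ and $y_\nu=(-x_1)_+$, so the trajectory is Zeno. Moreover,
$$
z(t)=\int_0^te^{t'-t}(x_1(t'))_+\,dt'>0\qquad(t\ge T),
$$
so the origin is never reached. In $(\cL_1)$ the function $z$ is non-decreasing, and $z\equiv0$ would force $x_1\le0$. Hence its limit is positive.

An algorithm for any of the four questions would therefore decide membership in $\mathcal S$, which is impossible.
\end{proof}

\begin{remark}
In both systems the equilibria are known explicitly, and the state at any given time can be approximated to any accuracy by (\ref{euler}). What cannot be decided is the exact behavior of a given trajectory.
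\end{remark}

\section{Applications to the implicit discretization}\label{sec5}
We now use Theorem \ref{real} to obtain trajectories that rotate much faster than they contract. Identify $\R^3$ with $\R\times\mathbb C$ and put $T:=\frac12$. We use two choices of an amplitude $A$ and a speed $v$ on $[0,T]$, together with a constant $\gamma$:
\begin{itemize}
\item[(a)] $A(\tau)=\tau^j$, $v(\tau)=\tau$ and $\gamma=j$, where $j\ge7$ is an odd integer;
\item[(b)] $A(\tau)=e^{-1/\tau}$ with $A(0)=0$, $v(\tau)=\tau^2$ and $\gamma=1$.
\end{itemize}
In both cases the functions $A$, $A'$, $v$ and $A/v$ are positive and non-decreasing on $(0,T]$, they tend to $0$ at $0$, and
\begin{equation}\label{key}
v^2A'\le2\gamma^2\tau A .
\end{equation}
Let $\Gamma$ be the set of pairs $(X,W)$ given by
$$
X(\tau,\theta):=\big(\gamma\tau^2,\ A(\tau)e^{\mathrm i\theta}\big),\qquad W(\tau,\theta):=\big(2\gamma\tau,\ (A'(\tau)+\mathrm iv(\tau))e^{\mathrm i\theta}\big),\qquad\tau\in[0,T],\ \theta\in\R .
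$$

\begin{lemma}\label{surface}
In both cases $\Gamma$ satisfies the hypotheses of Theorem \ref{real}(i). In case (a) it also satisfies those of Theorem \ref{real}(ii).
\end{lemma}
\begin{proof}
The set $\Gamma$ is compact. Its projection contains the origin and a circle in the plane $x_1=\gamma/4$, so it lies in no plane. Mark the quantities at $(\tilde\tau,\tilde\theta)$ by a tilde. Put $\mathsf c:=\cos\frac{\theta-\tilde\theta}2$, $\mathsf s:=\sin\frac{\theta-\tilde\theta}2$, $E:=A\tilde v-\tilde Av$, and
$$
K_1:=2\gamma^2(\tau+\tilde\tau)(\tau-\tilde\tau)^2,\qquad K_2:=(A+\tilde A)(A'+\tilde A'),\qquad K_3:=(A-\tilde A)(A'-\tilde A').
$$
The three numbers $K_i$ are non-negative, and
\begin{align}
\langle X-\tilde X,W-\tilde W\rangle&=K_1+AA'+\tilde A\tilde A'-(A\tilde A'+\tilde AA')\cos(\theta-\tilde\theta)-E\sin(\theta-\tilde\theta)\nonumber\\
&=K_3\mathsf c^2+K_1\mathsf s^2+\big(K_1\mathsf c^2-2E\,\mathsf c\,\mathsf s+K_2\mathsf s^2\big).\label{kernel}
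\end{align}
Let $\tau\ge\tilde\tau$. Since $A/v$, $v$ and $A'$ are non-decreasing, $0\le E\le\tilde v(A-\tilde A)\le vA'(\tau-\tilde\tau)$. By (\ref{key}),
\begin{equation}\label{disc}
E^2\le2\gamma^2\tau(\tau-\tilde\tau)^2AA'\le K_1K_2 .
\end{equation}
By symmetry, $E^2\le K_1K_2$ for all $\tau,\tilde\tau$. So the bracket in (\ref{kernel}) is non-negative and $\Gamma$ is monotone.

In case (a), $E=\tau\tilde\tau(\tau^{j-1}-\tilde\tau^{j-1})$. Since $j$ is odd, $E=(\tau^2-\tilde\tau^2)E_0$ for a homogeneous polynomial $E_0$ of degree $j-1$. The bracket in (\ref{kernel}) equals
$$
\frac{\tau+\tilde\tau}{2\gamma^2}\big(2\gamma^2(\tau-\tilde\tau)\mathsf c-E_0\mathsf s\big)^2+K_4\mathsf s^2,\qquad K_4:=K_2-\frac{(\tau+\tilde\tau)E_0^2}{2\gamma^2}.
$$
The polynomial $K_4$ is homogeneous of degree $2j-1$, and $K_4=K_2-E^2/K_1$ when $\tau\neq\tilde\tau$. By (\ref{disc}), continuity and homogeneity, $K_4\ge0$ on $\R^2_+$. Use the parameter $z:=(\sqrt\tau,\cos\frac\theta2,\sin\frac\theta2)$. Then $X,W$ are polynomial in $z$, and $\mathsf c,\mathsf s$ are polynomial in $(z,\tilde z)$. Each of $K_1,K_3,K_4$ and $\tau+\tilde\tau$ becomes a non-negative form in the two variables $z_1,\tilde z_1$. Non-negative binary forms are sums of squares, so (\ref{kernel}) is a sum of squares.
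\end{proof}

Given a partition $0=t_0<\dots<t_N=T$, let $\hat x$ be the piecewise affine function with $\hat x(t_k)=x_k$, where $(x_k)$ is generated by (\ref{euler}) from $x_0=x(0)$ with $h_k=t_{k+1}-t_k$. The least error that $N$ steps can achieve is
$$
{\rm Err}(N):=\inf_{0=t_0<\dots<t_N=T}\ \max_{0\le t\le T}\|\hat x(t)-x(t)\| .
$$
For every maximal monotone $\cH$ and every $x_0\in{\rm dom}(\cH)$, one has ${\rm Err}(N)=O(N^{-1/2})$ by \cite{CL}.

\begin{theorem}\label{order}
There are lossless systems $(\cL)$ on $\R^3$, satisfying Assumptions 1--3, with the following properties.
\begin{itemize}
\item[(i)] For every $p>\frac12$, there are a linear semidefinite complementarity system of this kind, $x_0\in{\rm dom}(\cH)$ and $c>0$ such that ${\rm Err}(N)\ge cN^{-p}$ for all $N\ge1$.
\item[(ii)] There are a system of this kind with a general convex set $\Omega$, $x_0\in{\rm dom}(\cH)$ and $c>0$ such that ${\rm Err}(N)\ge cN^{-1/2}(\ln N)^{-6}$ for all large $N$.
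\end{itemize}
In both cases the trajectory reaches an equilibrium at time $T$.
\end{theorem}
\begin{proof}
Take the system given by Lemma \ref{surface} and Theorem \ref{real}, using case (a) for (i) and case (b) for (ii). Put
$$
\Phi(\tau):=\int_\tau^T\frac{v}{A},\qquad x(t):=X\big(T-t,-\Phi(T-t)\big)\quad(0\le t<T),
$$
and $x(t):=0$ for $t\ge T$. For $t<T$ we have $\dot x(t)=-W(T-t,-\Phi(T-t))$, and $(0,0)\in\Gamma$. So $x$ is the trajectory from $x_0:=X(T,0)$, and $0$ is an equilibrium.

We first bound the variation of the discrete velocities. Fix a partition. Put $w_0:=W(T,0)$ and $w_{k+1}:=(x_k-x_{k+1})/h_k$, so that $w_k\in\cH(x_k)$ for all $k$. Monotonicity gives $\langle w_k-w_{k+1},w_{k+1}\rangle\ge0$, that is, $\|w_k-w_{k+1}\|^2\le\|w_k\|^2-\|w_{k+1}\|^2$. Summing and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{var}
\sum_{k=0}^{N-1}\|w_{k+1}-w_k\|\le\sqrt N\,\|w_0\| .
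\end{equation}

Let $c_0:=\pi^2\|w_0\|+\pi$. We claim that, for every $\tau\in(0,T]$,
\begin{equation}\label{claim}
\max_{[0,T]}\|\hat x-x\|\le\tfrac12A(\tau)\quad\Longrightarrow\quad\Phi(\tau)v(\tau)\le c_0\sqrt N .
\end{equation}
Let $M:=\lfloor\Phi(\tau)/\pi\rfloor$ and define $\tau_i\in[\tau,T]$ by $\Phi(\tau_i)=i\pi$ for $0\le i\le M$. At time $T-\tau_i$, the second coordinate of $x$ is $(-1)^iA(\tau_i)$. Under the hypothesis of (\ref{claim}), the second coordinate of $\hat x$ has the same sign there and has modulus at least $\frac12A(\tau_i)$. Since $v/A$ is non-increasing, for $i<M$ we have
$$
\pi=\int_{\tau_{i+1}}^{\tau_i}\frac vA\ \ge\ (\tau_i-\tau_{i+1})\frac{v(\tau_i)}{A(\tau_i)} .
$$
Hence, somewhere in $(T-\tau_i,T-\tau_{i+1})$, the slope of the second coordinate of $\hat x$ has sign $(-1)^{i+1}$ and modulus at least $v(\tau_i)/(2\pi)\ge v(\tau)/(2\pi)$. These $M$ slopes alternate in sign. The left-hand side of (\ref{var}) is therefore at least $(M-1)v(\tau)/\pi$. As $M-1\ge\Phi(\tau)/\pi-2$ and $v\le\frac12$, the claim follows.

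In case (a), for $\tau\le\frac14$ we have $\Phi(\tau)\ge\int_\tau^{2\tau}s^{1-j}ds\ge2^{1-j}\tau^{2-j}$. Take $\tau=c_1N^{-1/(2j-6)}$ with $0<c_1\le\frac14$. Then $\Phi(\tau)v(\tau)\ge2^{1-j}c_1^{3-j}\sqrt N$, which exceeds $c_0\sqrt N$ if $c_1$ is small. By (\ref{claim}), which holds for every partition,
$$
{\rm Err}(N)\ge\tfrac12c_1^j\,N^{-j/(2j-6)}\qquad(N\ge1).
$$
Choosing $j$ with $j/(2j-6)\le p$ proves (i).

In case (b), for $\tau\le\frac14$ we have $\Phi(\tau)\ge\int_\tau^{\tau+\tau^2}s^2e^{1/s}ds\ge\tau^4e^{1/\tau-1}$. Define $\tau$ by $e^{1/\tau}=3c_0\sqrt N(\ln N)^6$. For large $N$ we have $4\le1/\tau\le\ln N$, and so
$$
\Phi(\tau)v(\tau)\ge\tau^6e^{1/\tau-1}\ge\frac3e\,c_0\sqrt N>c_0\sqrt N .
$$
By (\ref{claim}), ${\rm Err}(N)\ge\frac12e^{-1/\tau}=(6c_0)^{-1}N^{-1/2}(\ln N)^{-6}$. This proves (ii).
\end{proof}

\begin{remark}
i) Since $f$ is constant, the fully implicit and semi-implicit schemes of \cite{KL} both reduce to (\ref{euler}).\\
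ii) The functions $x$ and $\hat x$ are $\|w_0\|$-Lipschitz. For equal steps, the largest error at the nodes thus differs from the uniform error by $O(1/N)$. The lower bounds, with $p<1$ in (i), therefore also hold at the nodes for large $N$, with a smaller constant.\\
iii) The lack of symmetry of $D$ is essential here. Under Assumptions 1--3, if $f$ is constant, $B=C^T$ and $D$ is symmetric, then $\cH$ is a subdifferential (see \cite{AHL}) and the scheme has order $1$ \cite{Rulla}.
\end{remark}

\section{Explicit Example}\label{sec6}
A Zeno solution needs only four copies of the mapping $G_0$ of Lemma \ref{gadget}. In (\ref{defG}), take $d=3$, $\ell=4$ and the pairs $(a_j,b_j)$
$$
(e_2+e_3,\,-e_1),\qquad(e_2-e_3,\,e_1),\qquad(e_1+e_3,\,e_2),\qquad(e_1-e_3,\,-e_2).
$$
Then $\sum_j(a_ja_j^T+b_jb_j^T)=4I$, and (\ref{G}) holds with $g(\eta)=4\eta_3(\eta_2,-\eta_1,0)$ and $\varepsilon=\frac1{16}$. With this $G$ and $\theta=0$, system (\ref{detector}) is a passive linear second-order cone complementarity system on $\R^5$, and its operator $\cH$ is strongly monotone.

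Start from $x(0)=(0,\frac1{16},\frac1{16},1)$ and $z(0)=0$. The computation in the proof of Theorem \ref{univ} gives, for $0\le t<2\ln\frac54$,
$$
x(t)=\big(5e^{-t/2}-4\big)^2\Big(\frac{\sin\phi(t)}{16},\ \frac{\cos\phi(t)}{16},\ \frac1{16},\ 1\Big),\qquad\phi(t)=-\frac18\ln\big(5-4e^{t/2}\big).
$$
Since $\nu=(x_1)_+$ and $y_\nu=(-x_1)_+$, the diode switches whenever $\phi(t)=k\pi$. This happens at the times
$$
t_k=2\ln\frac{5-e^{-8k\pi}}4,\qquad k=1,2,\dots,
$$
which accumulate at $2\ln\frac54$.

\section{Conclusions}\label{sec7}
Passivity provides unique trajectories and convergent methods for finding an equilibrium, but it does not make the transient simple. With a non-symmetric feedthrough matrix and second-order cones, a finite transient can contain the whole future of a polynomial differential equation. This leads to Zeno solutions and to undecidable questions about the arrival at, and the selection of, an equilibrium. With semidefinite cones, no order above $1/2$ can be guaranteed for the implicit Euler scheme, even with three states and optimal steps. Our constructions say nothing about polyhedral feedback, nor about Zeno behavior when $D$ is symmetric. We also do not know whether the bound of Theorem \ref{order}(i) can be reached with second-order cones alone, or with two states.

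\begin{thebibliography}{99}
\bibitem{AB} V. Acary, B. Brogliato, \textit{Numerical Methods for Nonsmooth Dynamical Systems}, LNACM 35, Springer, 2008
\bibitem{AHL} S. Adly, A. Hantoute, B. K. Le, Maximal monotonicity and cyclic-monotonicity arising in nonsmooth Lur'e dynamical systems, J. Math. Anal. Appl. 448(1), 691--706, 2017
\bibitem{AM} E. Asarin, O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy, J. Comput. System Sci. 57(3), 389--398, 1998
\bibitem{BS} J. Bastien, M. Schatzman, Numerical precision for differential inclusions with uniqueness, M2AN Math. Model. Numer. Anal. 36(3), 427--460, 2002
\bibitem{Brezis} H. Brezis, \textit{Op\'erateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert}, North-Holland, 1973
\bibitem{BT} B. Brogliato, A. Tanwani, Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability, SIAM Review 62(1), 3--129, 2020
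\bibitem{CS} M. K. Camlibel, J. M. Schumacher, Linear passive systems and maximal monotone mappings, Math. Program. 157(2), 397--420, 2016
\bibitem{CL} M. G. Crandall, T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93, 265--298, 1971
\bibitem{Fitz} S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20, 59--65, 1988
\bibitem{GPT} J. Gouveia, P. A. Parrilo, R. R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38(2), 248--264, 2013
\bibitem{GCB} D. S. Gra\c{c}a, M. L. Campagnolo, J. Buescu, Computability with polynomial differential equations, Adv. Appl. Math. 40(3), 330--349, 2008
\bibitem{HP} L. Han, J. S. Pang, Non-Zenoness of a class of differential quasi-variational inequalities, Math. Program. 121, 171--199, 2010
\bibitem{JN} A. Juditsky, A. Nemirovski, On well-structured convex-concave saddle point problems and variational inequalities with monotone operators, Optim. Methods Softw. 37(5), 1567--1602, 2022
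\bibitem{Kerner} E. H. Kerner, Universal formats for nonlinear ordinary differential systems, J. Math. Phys. 22, 1366--1371, 1981
\bibitem{KL} P. Q. Khanh, B. K. Le, On the equilibria computation of set-valued Lur'e dynamical systems, arXiv:2505.15006, 2025
\bibitem{KS} D. Kinderlehrer, G. Stampacchia, \textit{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980
\bibitem{Krauss} E. Krauss, A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions, Nonlinear Anal. 9(12), 1381--1399, 1985
\bibitem{Lacz} M. Laczkovich, The removal of $\pi$ from some undecidable problems involving elementary functions, Proc. Amer. Math. Soc. 131(7), 2235--2240, 2003
\bibitem{Lasserre} J. B. Lasserre, Convex sets with semidefinite representation, Math. Program. 120, 457--477, 2009
\bibitem{Mat} Y. Matiyasevich, \textit{Hilbert's Tenth Problem}, MIT Press, 1993
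\bibitem{NSV} R. H. Nochetto, G. Savar\'e, C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Comm. Pure Appl. Math. 53(5), 525--589, 2000
\bibitem{Rich} D. Richardson, Some undecidable problems involving elementary functions of a real variable, J. Symbolic Logic 33(4), 514--520, 1968
\bibitem{Rock} R. T. Rockafellar, \textit{Convex Analysis}, Princeton University Press, 1970
\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, \textit{Variational Analysis}, Springer, 1998
\bibitem{Rulla} J. Rulla, Error analysis for implicit approximations to solutions to Cauchy problems, SIAM J. Numer. Anal. 33(1), 68--87, 1996
\bibitem{Shen} J. Shen, Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems, SIAM J. Optim. 24(4), 2023--2056, 2014
\bibitem{SP} J. Shen, J. S. Pang, Linear complementarity systems: Zeno states, SIAM J. Control Optim. 44(3), 1040--1066, 2005
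\bibitem{Sussmann} H. J. Sussmann, Bounds on the number of switchings for trajectories of piecewise analytic vector fields, J. Differential Equations 43, 399--418, 1982
\bibitem{Zhang} J. Zhang, K. H. Johansson, J. Lygeros, S. Sastry, Zeno hybrid systems, Int. J. Robust Nonlinear Control 11, 435--451, 2001
\end{thebibliography}
\end{document}
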